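# A sharp Łojasiewicz-type condition for convergent methods in nonsmooth DC programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence of the iterates of a DC algorithm is usually derived from an inequality $r(x)\ge c\,\psi(f(x)-f^*)$ between a criticality residual and the optimality gap, where $1/\psi$ is integrable at zero. We determine what is actually needed of $\psi$. The setting is that of possibly nonsmooth DC functions on $\mathbb R^n$ with bounded level sets, and of continuous nondecreasing $\psi$ with $\psi(t)=O(t^\kappa)$ for every $\kappa<1$. Suppose that $\int_{t^2}^{t}ds/\psi(s)\to0$ as $t\downarrow0$, which is strictly weaker than integrability. Then a restarted version of the DC bundle algorithm of Kanzow and Neder converges to a global minimizer. It still reaches residual $\eta$ with $O(\eta^{-2})$ evaluations of the second DC component. If the integral does not tend to zero, then no black-box method of complexity $O(\eta^{-\alpha})$ with $\alpha<(n-1)/2$, deterministic or randomized, converges on all programs satisfying the inequality. For $n\ge6$, the condition is therefore necessary and sufficient.

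**Keywords** DC optimization · Bundle method · Kurdyka–Łojasiewicz inequality · Convergence of iterates · Oracle complexity

## 1 Introduction

This paper deals with the DC program

$$\min_{x\in\mathbb R^n} f(x):=g(x)-h(x),\tag{1.1}$$

whose components $g,h:\mathbb R^n\to\mathbb R$ are convex and need not be differentiable. We assume throughout that $f$ has bounded level sets, and we write $f^*$ for its minimal value.

Kanzow and Neder [13] solve (1.1) by the DC bundle algorithm (DCBA). It linearizes $h$ and applies a bundle method to the resulting convex problem up to the first serious step. They prove that all accumulation points are critical, and that the stopping test is met after finitely many steps at a point with a small *residual*

$$r(x):=\inf\big\{\eta>0 \;\big|\; \operatorname{dist}\big(\partial_{\eta^2}g(x),\partial h(x)\big)\le\eta\big\}.\tag{1.2}$$

Neither result says that the iterates converge.

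The usual way to obtain convergence is a gradient inequality. Near the optimal level, and in terms of the residual, it reads

$$r(x)\ge c\,\psi\big(f(x)-f^*\big)\qquad\text{whenever } 0<f(x)-f^*\le t_0,\tag{1.3}$$

with constants $c,t_0>0$. Łojasiewicz [18] used $\psi(t)=t^\kappa$ with $\kappa<1$, and Kurdyka [15] allowed functions with

$$\int_0^1\frac{ds}{\psi(s)}<\infty.\tag{K}$$

Inequalities of this kind underlie the convergence theory of descent methods [1, 3] and of DC algorithms [2, 4, 16, 17, 20]. They are closely tied to the lengths of gradient curves [6]. Without them, particular methods are known to diverge [1, 7, 10, 21, 22]. Such examples leave open whether a better method could do with less. The lower complexity bounds in [8, 9, 12, 23] apply to whole classes of methods, but they concern one prescribed accuracy and not the convergence of a sequence.

We ask for which $\psi$ *some* efficient method converges on all programs satisfying (1.3). The answer turns out to be the condition

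$$\lim_{t\downarrow0}\int_{t^2}^{t}\frac{ds}{\psi(s)}=0.\tag{C}$$

To our knowledge, it has not been identified before. Let $\psi$ be continuous and nondecreasing, with $\psi(t)=O(t^\kappa)$ for all $\kappa<1$. The last requirement means that (1.3) asks for no more than a Łojasiewicz inequality does. We prove the following.

1. If (C) holds, a restarted DCBA converges to a global minimizer of every program satisfying (1.3). The method does not know $\psi$. On every program, it reaches residual $\eta$ with $O(\eta^{-2})$ evaluations of $h$ and $O(\eta^{-4})$ evaluations of $g$ (Theorem 3.4).
2. If (K) fails and $n\ge2$, DCBA without restarts diverges on some program satisfying (1.3) (Example 3.5).
3. If (C) fails and $\alpha<(n-1)/2$, every black-box method either diverges or misses the bound $O(\eta^{-\alpha})$ on some program satisfying (1.3). This includes randomized methods, and $g$ can be taken quadratic and $h$ with Lipschitz gradient (Theorem 4.5).

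For $n\ge6$, the first and third statements give an equivalence (Theorem 4.6). The gauges $\psi(t)=t\log(1/t)\,(\log\log(1/t))^{a}$, for small $t$, show all three regimes.

| Exponent | Conditions | Convergence on all programs with (1.3) |
|---|---|---|
| $a>1$ | (K) and (C) hold | DCBA, if started with $f(x^0)-f^*\le t_0$ |
| $0<a\le1$ | only (C) holds | restarted DCBA, but not DCBA itself ($n\ge2$) |
| $a\le0$ | both fail | no method of complexity $O(\eta^{-\alpha})$, $\alpha<(n-1)/2$ |

Thus Kurdyka's condition can be weakened, but only by an exactly known amount. In particular, the Łojasiewicz exponent $\kappa=1$ is insufficient for every method in this complexity range.

The window $[t^2,t]$ has a simple origin. A negligible share of the budget suffices to survey $f$ down to a gap that is a small power of the target accuracy. Only the remaining descent, from this gap to a power of it, has to be controlled by (1.3). The survey uses a slowly refined grid, so the convergence statement is of an asymptotic nature.

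Section 2 collects the tools and recalls DCBA. The restarted method is analyzed in Sect. 3, and Sect. 4 proves that (C) is necessary. Section 5 contains some final comments.

## 2 Preliminaries

This section introduces the classes of programs and methods under consideration. Norms are Euclidean, and $\mathbb B(x,\varrho)$ is a closed ball.

### 2.1 Residuals and gradient inequalities

The $\epsilon$-subdifferential $\partial_\epsilon g(x)$ consists of all $u$ with $g(y)\ge g(x)+u^T(y-x)-\epsilon$ for all $y$. By compactness, $r(x)=0$ holds exactly if $x$ is *critical*, that is, $\partial g(x)\cap\partial h(x)\ne\emptyset$.

If $\nabla g$ is $L$-Lipschitz, the choice $y=x+(u-\nabla g(x))/L$ gives

$$\|u-\nabla g(x)\|\le\sqrt{2L\epsilon}\qquad\forall u\in\partial_\epsilon g(x).\tag{2.1}$$

In this case, $r(x)$ agrees with $\operatorname{dist}(\nabla g(x),\partial h(x))$ up to the factor $1+\sqrt{2L}$. For smooth components, (1.3) is thus the usual inequality for $\|\nabla f\|$.

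**Definition 2.1** A *gauge* is a continuous nondecreasing function $\psi:(0,\infty)\to(0,\infty)$ with $\psi(t)=O(t^\kappa)$ as $t\downarrow0$ for every $\kappa<1$. The class $\mathcal F(\psi)$ consists of all pairs $(g,h)$ as in (1.1) that satisfy (1.3) for some $c,t_0>0$.

These classes contain all semialgebraic programs, even if both components are nonsmooth. The proof uses a primal–dual function of the kind employed in [4, 17].

**Proposition 2.2** *If $g$ and $h$ are semialgebraic, then $(g,h)\in\mathcal F(\psi)$ for every gauge $\psi$.*

*Proof* The function $E(y,s):=g(y)+h^*(s)-s^Ty$ is lower semicontinuous and semialgebraic, with minimal value $f^*$. The Łojasiewicz inequality for such functions [3, 5] and a compactness argument give the following. On any bounded set, there are $\kappa\in[\frac12,1)$ and $c_1,t_1>0$ such that $\operatorname{dist}(0,\partial E)\ge c_1(E-f^*)^\kappa$ wherever $0<E-f^*\le t_1$.

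Let $r(x)<\eta\le1$. Choose $s\in\partial h(x)$ and $u\in\partial_{\eta^2}g(x)$ with $\|u-s\|\le\eta$. Let $y$ minimize $g+\frac12\|\cdot-x-u\|^2$, so that $v:=x+u-y\in\partial g(y)$. Then

$$u^T(y-x)-\eta^2\le g(y)-g(x)\le v^T(y-x).$$

This yields $\|y-x\|\le\eta$ and, since $E(x,s)=f(x)$, also $|E(y,s)-f(x)|\le2\eta^2$. Moreover, $(v-s,x-y)\in\partial E(y,s)$ has norm at most $3\eta$. If $\eta$ and $f(x)-f^*$ are small, we obtain $f(x)-f^*\le2\eta^2+(3\eta/c_1)^{1/\kappa}$. Hence $r(x)\ge c(f(x)-f^*)^\kappa$ near the optimal level, which implies (1.3). □

The exponent 2 in (C) plays no special role.

**Lemma 2.3** *For any $\gamma>1$, condition (C) is equivalent to $\int_{t^\gamma}^t ds/\psi(s)\to0$ as $t\downarrow0$.*

*Proof* Let $\gamma,\gamma'>1$ and $(\gamma')^k\ge\gamma$. Then $[t^\gamma,t]$ is covered by the $k$ intervals $[t_i^{\gamma'},t_i]$ with $t_i:=t^{(\gamma')^i}$, $0\le i<k$. □

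Our counterexamples need a differentiable gauge. We use

$$\tilde\psi(s):=s+\frac1s\int_{2s}^{3s}\psi(u)\,du .$$

**Lemma 2.4** *The function $\tilde\psi$ is a $C^1$ gauge with $\tilde\psi(s)\ge s+\psi(2s)$ and $s\tilde\psi'(s)=O(s^\kappa)$ for all $\kappa<1$. If $\psi$ violates (K) or (C), then $\tilde\psi$ violates the same condition.*

*Proof* The first claims follow from $\tilde\psi(s)=s+\int_2^3\psi(su)\,du$ and $s\tilde\psi'(s)\le s+3\psi(3s)$.

Suppose that $\psi(3s_0)\le s_0$ for arbitrarily small $s_0$. Then $\tilde\psi\le2s_0$ on $[s_0/2,s_0]$, so the integral of $1/\tilde\psi$ over this interval is at least $1/4$. Hence $\tilde\psi$ violates both conditions. Otherwise $\tilde\psi(s)\le2\psi(3s)$ for all small $s$, and the claim follows by substitution. □

### 2.2 The DC bundle algorithm

We restate Algorithms 2.1 and 3.1 of [13] in one piece. The only addition is an upper bound $\tau_{\max}$ on the trial stepsizes.

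**Algorithm 2.5** (DCBA with tolerance $\delta\ge0$)

(S.0) *Choose $x^0\in\mathbb R^n$, $\beta,m\in(0,1)$, $\mu\in(0,m]$, $\tau_{\max}\ge1$, and set $l:=0$.*

(S.1) *Choose $s^l\in\partial h(x^l)$ and put $\phi_l(x):=g(x)-(s^l)^Tx$. Initialize the bundle with one pair $(v,0)$, where $v\in\partial\phi_l(x^l)$.*

(S.2) *Find the convex combination $(\bar v,\epsilon)$ of the pairs in the bundle that minimizes $\frac12\|\bar v\|^2+\epsilon$. Set $d:=-\bar v$ and $\zeta:=-\|d\|^2-\epsilon$. If $\zeta=0$ or $|\zeta|<\delta$: STOP with $x^l$.*

(S.3) *If $\phi_l(x^l+d)>\phi_l(x^l)+m\zeta$ (null step), delete the pairs with weight zero. Add $(v,e)$ with $v\in\partial\phi_l(x^l+d)$ and $e:=\phi_l(x^l)-\phi_l(x^l+d)+v^Td$, and go to (S.2).*

(S.4) *Otherwise (serious step), set $(d^l,\zeta_l):=(d,\zeta)$ and choose $\bar\tau\in[1,\tau_{\max}]$. Let $\tau_l$ be the largest $\tau\in\{\bar\tau\beta^j\mid j\in\mathbb N_0\}\cup\{1\}$ with $f(x^l+\tau d^l)\le f(x^l)+\mu\tau^2\zeta_l$. Set $x^{l+1}:=x^l+\tau_ld^l$, $l\leftarrow l+1$, and go to (S.1).*

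We use two facts from [13, (2.8) and Lemma 3.4]. Neither depends on the uniform convexity of $g$ assumed there. First, $\bar v\in\partial_\epsilon\phi_l(x^l)=\partial_\epsilon g(x^l)-s^l$, so that

$$r(x^l)\le\sqrt{|\zeta|}\quad\text{in every pass through (S.2)}.\tag{2.2}$$

Second, every serious step satisfies

$$\tau_l\ge1,\qquad f(x^l)-f(x^{l+1})\ge\mu\tau_l^2|\zeta_l|\ge\mu\delta .\tag{2.3}$$

A *call* for $g$ or $h$ returns the value and an arbitrary subgradient at a given point. The following count adapts a standard argument for null steps [11, 14].

**Lemma 2.6** *Let $x^0$ belong to a fixed level set $X$ of $f$, and let $0<\delta\le1$. Then Algorithm 2.5 stops at a point with residual at most $\sqrt\delta$ after $O(\delta^{-1})$ calls for $h$ and $O(\delta^{-2})$ calls for $g$. If $\nabla g$ is Lipschitz, $O(\delta^{-1})$ calls for $g$ suffice.*

*Proof* By (2.3), the iterates stay in $X$ and there are $O(\delta^{-1})$ serious steps. Each line search takes a bounded number of calls. It remains to count the null steps at a fixed $x^l$.

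Let $D_k$ be the optimal value in the $k$th pass through (S.2), so that $D_k\le|\zeta|\le2D_k$. In a null step,

$$\bar v^T(v-\bar v)+e-\epsilon<-(1-m)|\zeta|.$$

The pair $(1-t)(\bar v,\epsilon)+t(v,e)$ is feasible in the next pass. Therefore

$$D_{k+1}\le D_k-t(1-m)|\zeta|+\tfrac12t^2\|v-\bar v\|^2\qquad\forall t\in[0,1].$$

In particular, $\|d\|^2\le2D_0$. Hence there is a constant $G$, depending only on $g,h,X$, with $\|v-\bar v\|\le G$ and $D_0\le G^2$. The choice $t=(1-m)D_k/G^2$ gives

$$D_{k+1}\le D_k-\frac{(1-m)^2}{2G^2}D_k^2 .$$

Thus $D_k=O(1/k)$, and there are $O(\delta^{-1})$ null steps.

If $\nabla g$ is $L$-Lipschitz, (2.1) gives $\|v-\bar v\|^2\le K|\zeta|$ with $K:=\max\{1,L^2+2L\}$. With $t=(1-m)/K$, the values $D_k$ decrease geometrically. On the other hand, (2.1) yields

$$D_0=\tfrac12\|\nabla\phi_l(x^l)\|^2\le\|\bar v\|^2+2L\epsilon\le2\max\{1,L\}D_k.$$

So the number of null steps is bounded by a constant. □

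### 2.3 Black-box methods

A *method* makes calls for $g$ and $h$. After its $N$th call for $h$, it names an *output* $y^N$, which need not be a point that was queried. Queries and outputs are arbitrary measurable functions of the previous answers and, for randomized methods, of a random seed. A method that stops is regarded as repeating its last call.

A method *has order* $\alpha$ on a program if

$$r(y^N)=O(N^{-1/\alpha}).$$

The constant may depend on the program and on the seed. Calls for $g$ are not counted, which only strengthens the lower bound in Sect. 4.

## 3 A restarted bundle method for DC optimization

We first prove that (C) is sufficient. We then show that the restarts cannot be omitted.

### 3.1 Algorithm and convergence properties

Enumerate the closed unit cubes with integer vertices as $Q_1,Q_2,\dots$. A *cell of level* $i$ is one of their closed dyadic subcubes of side $2^{-i}$. Order the cells of each level lexicographically, first by the index of the unit cube and then by the successive choices among the $2^n$ children. Then the descendants of an earlier cell precede those of a later one.

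**Algorithm 3.1** (Restarted DCBA)

(S.0) *Choose $\beta,m,\mu,\tau_{\max}$ as in Algorithm 2.5, and set $j:=0$.*

(S.1) *Set $i:=\lfloor j/n\rfloor$. Evaluate $f$ at the centers of all cells of level $i$ in $Q_1,\dots,Q_{i+1}$. Let $z^i$ be the center of the first cell whose value exceeds the smallest of these values by at most $2^{-i/2}$.*

(S.2) *Run Algorithm 2.5 from $z^i$ with tolerance $\delta_j:=4^{-j}$. Its result $w^j$ becomes the current output.*

(S.3) *Set $j\leftarrow j+1$, and go to (S.1).*

Taking the first good cell, rather than the best one, makes the restart points converge. This is the familiar selection of the leftmost branch of a tree.

**Lemma 3.2** *The points $z^i$ converge to a global minimizer $x^*$, and $f(z^i)-f^*\le2\cdot2^{-i/2}$ for all large $i$.*

*Proof* Let $C_i$ be the first cell of level $i$ that contains a global minimizer. These cells are nested and shrink to a global minimizer $x^*$.

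Since $f$ is locally Lipschitz, the center of $C_i$ has value at most $f^*+2^{-i/2}$ for large $i$. It then passes the test in (S.1). This proves the bound and shows that the selected cell does not come after $C_i$.

Now fix $k$. The finitely many cells of level $k$ before $C_k$ form a compact set on which $f>f^*$. For large $i$, the point $z^i$ is not in this set, so $z^i\in C_k$. □

The next estimate is the usual length bound for descent methods [1, 3]. The quadratic line search of DCBA makes it available for all stepsizes.

**Lemma 3.3** *Let (1.3) hold, and put $\Delta_l:=f(x^l)-f^*$ in Algorithm 2.5. If $\Delta_0\le t_0$, then every serious step satisfies*

$$\|x^{l+1}-x^l\|\le\min\Big\{\frac1{c\mu}\int_{\Delta_{l+1}}^{\Delta_l}\frac{ds}{\psi(s)},\ \sqrt{\Delta_l/\mu}\Big\}.$$

*Proof* We have $\|x^{l+1}-x^l\|\le\tau_l\sqrt{|\zeta_l|}$, so (2.3) gives the second bound. From (2.2), (2.3) and (1.3), we also get

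$$\Delta_l-\Delta_{l+1}\ge\mu\sqrt{|\zeta_l|}\,\|x^{l+1}-x^l\|\ge c\mu\,\psi(\Delta_l)\,\|x^{l+1}-x^l\|.$$

The first bound follows because $\psi$ is nondecreasing. □

Under (K), Lemma 3.3 shows that DCBA with $\delta=0$ and $\Delta_0\le t_0$ has a trajectory of finite length. With restarts, only a part of the integral is needed.

**Theorem 3.4**

(a) *On every program (1.1), Algorithm 3.1 has order 2. Its outputs have residual at most $\eta$ after $O(\eta^{-2})$ calls for $h$ and $O(\eta^{-4})$ calls for $g$. If $\nabla g$ is Lipschitz, $O(\eta^{-2})$ calls for $g$ suffice.*

(b) *If $(g,h)\in\mathcal F(\psi)$ for a gauge $\psi$ satisfying (C), then the whole sequence of outputs converges to a global minimizer of $f$.*

*Proof* (a) Step (S.1) makes at most $(j+1)2^j$ calls for each component. By Lemma 3.2, all restart points belong to one level set. Lemma 2.6 gives $r(w^j)\le2^{-j}$ and bounds the cost of (S.2). Summation over $j$ proves the claim.

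(b) Put $t_j:=3\cdot2^{-j/(2n)}$. For large $j$, Lemma 3.2 shows that the $j$th run starts with $\Delta_0\le t_j\le t_0$. Moreover, $t_j^{5n}\le\mu\delta_j$ for large $j$.

By (2.3), every iterate from which a serious step is taken has $\Delta_l\ge\mu\delta_j$. Apply the second bound of Lemma 3.3 to the last serious step and the first bound to all others. This gives

$$\big\|w^j-z^{\lfloor j/n\rfloor}\big\|\le\frac1{c\mu}\int_{t_j^{5n}}^{t_j}\frac{ds}{\psi(s)}+\sqrt{t_j/\mu}.$$

The right-hand side tends to zero by Lemma 2.3. Hence $w^j\to x^*$ by Lemma 3.2. □

### 3.2 Behavior without restarts

The following example adapts the classical spiral construction [1, 10, 21] to a prescribed gauge. It shows that (K) is the exact condition for DCBA itself.

**Example 3.5** (**Divergence of DCBA whenever (K) fails**) Let $n\ge2$, let $\psi$ be a gauge violating (K), and fix any parameters in Algorithm 2.5, with $\delta=0$.

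Let $\Phi$ solve $\Phi'=-\tilde\psi(\Phi)$, $\Phi(0)=1$. By Lemma 2.4, $\Phi$ stays positive, $\Phi(s)\le e^{-s}$, and $|\Phi'(s)|+|\Phi''(s)|=O(e^{-s/2})$. Use polar coordinates $(\varrho,\omega)$ in the plane, and put, for $\varrho>1$,

$$\nu:=\frac1{\varrho-1},\qquad u:=\omega-\nu,\qquad W:=2+\nu+2\cos u\in[\nu,\nu+4].$$

Define $F_0:=\Phi(W)+\max\{\varrho-2,0\}^2$ for $\varrho>1$, and $F_0:=0$ for $\varrho\le1$. The first two derivatives of $W$ grow only polynomially in $\nu$, so $\nabla F_0$ is Lipschitz. In the polar frame,

$$\nabla W=\big(-\nu^2(1+2\sin u),\,-2\varrho^{-1}\sin u\big),\qquad\nabla u=(\nu^2,\varrho^{-1}).$$

Thus $\|\nabla W\|\ge\frac14$ for $1<\varrho\le2$. It follows that $\|\nabla F_0\|\ge\frac14\tilde\psi(F_0)$ wherever $0<F_0<\Phi(5)$.

Let $F:=F_0+\|x'\|^2$, where $x'$ collects the other $n-2$ coordinates. If $\|x'\|^2\le F_0$ and $F>0$ is small, then $\|\nabla F\|\ge\frac14\psi(F)$. If $\|x'\|^2>F_0$, then $\|\nabla F\|\ge\sqrt{2F}$.

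Set $f:=\varepsilon F$, with $\varepsilon\in(0,1)$ so small that $\nabla f$ is $(1-m)$-Lipschitz. With $g:=\frac{1-m}2\|\cdot\|^2$ and $h:=g-f$, we obtain $(g,h)\in\mathcal F(\psi)$. The first trial direction is always $d=-\nabla f(x^l)$, and

$$\phi_l(x^l+d)-\phi_l(x^l)=-\tfrac{1+m}2\|d\|^2\le m\zeta .$$

Hence DCBA reduces to $x^{l+1}=x^l-\tau_l\nabla f(x^l)$.

Start with $x'=0$, $u_0=0$ and a large $\nu_0$. The planar iteration is $x^{l+1}=x^l+\sigma_l\nabla W(x^l)$ with $0<\sigma_l=O(e^{-\nu_l/2})$. These steps are much shorter than the distance $1/\nu_l$ to the unit disc. Since $f$ decreases, induction gives $\nu_l\ge\nu_0-4$ for all $l$.

Follow $\omega$ continuously along the steps. Taylor expansion yields

$$u_{l+1}-u_l=\sigma_l\big(-\nu_l^4(1+2\sin u_l)+O(1)\big).$$

For large $\nu_0$, this increment has modulus below $\frac12$. It is negative if $u_l\in[0,\frac\pi2]$ and positive if $u_l\in[-\frac\pi2,-\frac\pi3]$. Therefore $|u_l|\le\frac\pi2$ for all $l$.

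By (2.3), $\nabla f(x^l)\to0$, so $f(x^l)\to0$ and $\nu_l\to\infty$. Consequently, $\omega_l=u_l+\nu_l\to\infty$, while $\omega_{l+1}-\omega_l\to0$. Every point of the unit circle is an accumulation point.

## 4 A lower bound for all black-box methods

Let $n\ge2$ and $0<\alpha<(n-1)/2$, and let $\psi$ be a gauge violating (C). Fix $\sigma\in(0,1)$ and $\alpha'$ with

$$\alpha<\alpha'<\sigma(n-1)/2,$$

and write $\bar\theta:=\theta^\sigma$ for $\theta\in(0,1)$.

We construct a random function with a nested sequence of ever thinner valleys whose floors descend in alternating directions. Each valley is found too late for a method of order $\alpha$, which must therefore visit the lower end of the preceding one. Hidden descent paths also appear in the bounds of [8, 23]. Here they have to be nested indefinitely and must respect (1.3) at every level.

### 4.1 Building blocks

The failure of (C) enters only through the following lemma. It provides valley floors of fixed length that are steep enough for (1.3) and yet very flat.

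**Lemma 4.1** *There is $b>0$ such that, for arbitrarily small $\theta>0$, there exists $a:[0,\infty)\to[0,\infty)$ with $a(0)=0$, $a>0$ elsewhere, and*

$$\theta\sqrt a\le a'\le\bar\theta\sqrt a,\qquad a'\text{ is }\bar\theta^2\text{-Lipschitz},\qquad a'\ge b\,\tilde\psi(a)\ \text{ on }(0,3].$$

*Proof* Choose $\gamma>1$ and $\kappa<1$ with $\gamma\sigma<2\kappa-1$. By Lemmas 2.3 and 2.4, there is $b>0$ such that $\int_{t^\gamma}^tds/\tilde\psi(s)\ge6b$ for arbitrarily small $t$. For such $t$, put

$$\theta:=b\,t^{\gamma/2},\qquad\chi(s):=b\,\tilde\psi(\min\{s,t\})+\theta\sqrt s .$$

By Lemma 2.4, both $\chi(s)/\sqrt s$ and $\sqrt s\,\chi'(s)$, for $s\ne t$, are $O(t^{\kappa-1/2})$ uniformly in $s>0$. They are therefore at most $\bar\theta$ if $t$ is small.

Let $a$ be the inverse of $y\mapsto\int_0^yds/\chi(s)$. Then $a'=\chi(a)$, and $a''=\chi'(a)\chi(a)$ except at one point. This proves the first two properties.

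On $[t^\gamma,t]$, we have $t^{\gamma/2}\sqrt s\le s\le\tilde\psi(s)$, so $\chi\le2b\tilde\psi$. Hence $\int_0^tds/\chi\ge3$, which means $a(3)\le t$. The third property follows. □

Next we hide the lowest point of a valley by an argument with nested balls, in the spirit of [19].

**Lemma 4.2** *Given $\varrho_0>0$, $N\in\mathbb N$ and $\varepsilon>0$, there is $\varrho\in(0,\varrho_0]$ with the following property. For each $o\in\mathbb R^n$, there are a random point $p\in\mathbb B(o,\varrho_0)$ and a random $C^\infty$ function $q$ such that:*

(a) *$q(p)=0$, $\nabla q(p)=0$, and $I\preceq\nabla^2q\preceq3I$ everywhere.*

(b) *Any deterministic rule that selects $N$ points successively, using only $q$ and $\nabla q$ at the preceding points, avoids $\mathbb B(p,\varrho)$ with probability at least $1-\varepsilon$.*

*Proof* Let $\varphi$ be a $C^\infty$ function that equals one on $\mathbb B(0,\frac12)$ and vanishes outside $\mathbb B(0,1)$. Take $c_0\in(0,\frac18]$ and $\xi\in(0,\frac14]$, and put $\varrho_i:=\xi^i\varrho_0$.

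Start with $p^0:=o$ and $q^0:=\|\cdot-o\|^2$. For $i=1,\dots,N$, draw $p^i$ uniformly from $\mathbb B(p^{i-1},c_0\varrho_{i-1})$ and set

$$q^i(x):=q^{i-1}(x)+\varphi\Big(\frac{x-p^{i-1}}{\varrho_{i-1}}\Big)\big(\|x-p^i\|^2-\|x-p^{i-1}\|^2\big).$$

The ball $\mathbb B_i:=\mathbb B(p^i,\varrho_i)$ lies in the interior of $\mathbb B(p^{i-1},\varrho_{i-1}/2)$. By induction, $q^i=\|\cdot-p^i\|^2$ on the latter ball.

The last factor in the displayed formula is affine. So the Hessian of the added term has norm $O(c_0)$ and is supported in the annulus $\varrho_{i-1}/2\le\|x-p^{i-1}\|\le\varrho_{i-1}$. These annuli are disjoint. For small $c_0=c_0(n)$, assertion (a) holds with $p:=p^N$ and $q:=q^N$. Put $\varrho:=\varrho_N$.

Let $\tilde x^i$ be the $i$th point selected when the rule is applied to $q^{i-1}$. Given $p^0,\dots,p^{i-1}$, the event $\tilde x^i\in\mathbb B_i$ has probability at most $(\xi/c_0)^n$. Choose $\xi$ with $N(\xi/c_0)^n\le\varepsilon$, and suppose that none of these events occurs. The balls are nested, and $q=q^{i-1}$ outside $\mathbb B_{i-1}$. By induction, the rule applied to $q$ selects $\tilde x^1,\dots,\tilde x^N$, and all of them lie outside $\mathbb B_N$. □

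Combine the two lemmas by setting $A:=a(\sqrt q)$. We have

$$\tfrac12\|x-p\|^2\le q(x)\le\tfrac32\|x-p\|^2,\qquad\|\nabla q(x)\|\le3\|x-p\|,\qquad\nabla q(x)^T(x-p)\ge\|x-p\|^2.$$

Also $\theta s/2\le\sqrt{a(s)}\le\bar\theta s/2$. The chain rule therefore gives

$$\tfrac18\theta^2\|x-p\|^2\le A(x)\le\tfrac12\bar\theta^2\|x-p\|^2,\qquad\|\nabla A\|\le3\bar\theta\sqrt A,\tag{4.1}$$

$$\nabla A(x)^T(x-p)\ge\tfrac13a'\big(\sqrt{q(x)}\big)\|x-p\|.\tag{4.2}$$

For $0<\|x-p\|\le2$, the right-hand side of (4.2) is at least $\frac b3\tilde\psi(A(x))\|x-p\|$. Finally, $\|\nabla^2\sqrt q\|=O(1/\sqrt q)$ and $a'(s)\le\bar\theta^2s/2$ show that $\nabla A$ is Lipschitz with constant $O(\bar\theta^2)$.

The last ingredient is a smooth minimum. Let $\lambda$ be an even convex $C^\infty$ function with $\lambda(s)=|s|$ for $|s|\ge\frac13$. Put

$$M(u,v):=\frac{u+v}2\Big(1-\lambda\Big(\frac{u-v}{u+v}\Big)\Big)\qquad(u,v\ge0,\ u+v>0).$$

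This function is smooth, concave and positively homogeneous. It equals $u$ if $v\ge2u$, and $v$ if $u\ge2v$. By concavity, its partial derivatives $M_u,M_v$ lie in $[0,1]$. Monotonicity, Euler's identity and homogeneity then give, in this order,

$$\tfrac12\min\{u,v\}\le M\le\min\{u,v\},\qquad M_u+M_v\ge\tfrac14,\qquad\|\nabla^2M\|=O\Big(\frac1{u+v}\Big).\tag{4.3}$$

### 4.2 A random DC function

We first fix deterministic parameters. Let $C_0=C_0(n)$ be a constant with the following property: a uniform point in a ball of radius $w/4$ lies within distance $4s$ of a given line with probability at most $C_0(s/w)^{n-1}$.

Set $w_1:=\frac18$. Given $w_k$, choose $\theta_k$ and $a_k$ from Lemma 4.1, with $\theta_k$ so small that $N_k:=\lceil\theta_k^{-2\alpha'}\rceil$ satisfies

$$\bar\theta_k\le\frac{w_k}{16},\qquad C_0(N_k+1)\Big(\frac{\bar\theta_k}{w_k}\Big)^{n-1}\le2^{-k},\qquad\bar\theta_k\le\frac{\theta_{k-1}w_k}{20}\ \ (k\ge2).\tag{4.4}$$

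This is possible because $2\alpha'<\sigma(n-1)$. Let $\varrho^{(k)}$ be the radius from Lemma 4.2 for the data $w_k/4$, $N_k+1$ and $2^{-k}$. Put $w_{k+1}:=\bar\theta_k\varrho^{(k)}$, so that $w_{k+1}\le w_k/8$.

The random objects are generated as follows. Let $p_0:=0$, and let $o_1$ be a unit vector. For $k=1,2,\dots$:

- Define the segment $S_k:=[p_{k-1},o_k]$, the convex set $P_k:=S_k+\mathbb B(0,w_k)$, and $B_k:=\operatorname{dist}(\cdot,P_k)^2$.
- Draw $(p_k,q_k)$ from Lemma 4.2 with center $o_k$ and the data above. Put $A_k:=a_k(\sqrt{q_k})$.
- Draw $o_{k+1}$ uniformly from $\mathbb B(p_{k-1},w_k/4)$.

Both ends of $S_{k+1}$ are within $w_k/4$ of $S_k$. Hence $P_{k+1}\subset\operatorname{int}P_k$, and all these sets have diameter at most 2. Note that $p_k,p_{k+1}\in P_{k+1}$.

Moreover, $\|p_{k+1}-p_{k-1}\|\le w_k/2$. It follows that

$$\|p_k\|\le\tfrac18\quad(k\text{ even}),\qquad\|p_k-o_1\|\le\tfrac18\quad(k\text{ odd}).\tag{4.5}$$

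Both subsequences converge, and $Z:=\bigcap_kP_k$ is the segment between their limits. Each $B_k$ is convex, has a 2-Lipschitz gradient, and satisfies $\|\nabla B_k\|=2\sqrt{B_k}$.

Outside $\operatorname{int}P_{k+1}$, we have $\|x-p_k\|\ge w_{k+1}$, so $A_k\ge\theta_k^2w_{k+1}^2/8$. On $P_1$, (4.1) gives $A_{k+1}\le2\bar\theta_{k+1}^2$ and $\|\nabla A_{k+1}\|\le5\bar\theta_{k+1}^2$. By (4.4),

$$A_{k+1}\le\tfrac14A_k,\qquad\|\nabla A_{k+1}\|\le\tfrac18A_k\qquad\text{on }P_1\setminus\operatorname{int}P_{k+1}.\tag{4.6}$$

Now define $f_1:=A_1+B_1$ and

$$f_{k+1}:=\begin{cases}f_k&\text{outside }P_k,\\ M(A_k,\,A_{k+1}+B_{k+1})&\text{on }P_k\setminus P_{k+1},\\ A_{k+1}&\text{on }P_{k+1}.\end{cases}$$

We have $f_k=A_k$ on $P_k$. Thus $f_{k+1}$ differs from $f_k$ only on the compact set

$$U_k:=\{x\in P_k\mid B_{k+1}(x)\le2A_k(x)\}\supset P_{k+1}.$$

By (4.1), this set is thin:

$$\operatorname{dist}(x,S_{k+1})\le w_{k+1}+\bar\theta_k\|x-p_k\|\qquad\forall x\in U_k.\tag{4.7}$$

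**Lemma 4.3** *The functions $f_k$ converge uniformly to a function $f\ge0$ with bounded level sets and zero set $Z$. It satisfies $f=f_k$ outside $U_k$. The gradients of $f$ and of all $f_k$ are Lipschitz with a deterministic constant $\Lambda$.*

*Proof* The right-hand side of (4.7) is at most $w_k/4$, so $U_k\subset\operatorname{int}P_k$. By (4.6), $f_{k+1}=A_{k+1}+B_{k+1}$ in a neighborhood of $P_{k+1}$. Hence, near any point, $f_{k+1}$ coincides with one of

$$f_k,\qquad M(A_k,A_{k+1}+B_{k+1}),\qquad A_{k+1}+B_{k+1}.$$

The two arguments $u,v$ of $M$ have uniformly Lipschitz gradients, with $\|\nabla u\|\le3\sqrt u$ and $\|\nabla v\|\le3\sqrt v$. By (4.3), the Hessian of $M(u,v)$ is bounded almost everywhere, uniformly in $k$. This gives $\Lambda$.

For $j\ge k$, we have $f_j=f_k$ outside $U_k$ and $0\le f_j\le2\bar\theta_k^2$ on $P_k$. So the sequence converges uniformly, and its limit vanishes on $Z$ and has a $\Lambda$-Lipschitz gradient. Positivity outside $Z$ follows from (4.1) and (4.3). The level sets are bounded because $f=A_1+B_1$ outside $P_1$. □

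We take $g:=\frac\Lambda2\|\cdot\|^2$ and $h:=g-f$, which is convex. By (2.1), the residual is comparable to $\|\nabla f\|$. The next result shows that $(g,h)\in\mathcal F(\psi)$ and that $Z$ is the set of all critical points.

**Lemma 4.4** *Put $\hat\psi(s):=s/2+\psi(s)$. There is $c>0$ such that:*

(a) *$\|\nabla f\|\ge c\,\hat\psi(f)$ on $P_1\setminus Z$, while $f\ge c$ and $\|\nabla f\|\ge c$ outside $P_1$.*

(b) *$\|\nabla f(x)\|\ge c\,\theta_k^2$ whenever $x\notin U_k$ and $\|x-p_k\|\ge\frac18$.*

*Proof* (a) Outside $P_1$, we have $\|x-p_1\|\ge\frac34w_1$ and $\nabla B_1(x)^T(x-p_1)\ge0$. The two bounds there follow from (4.1) and (4.2).

Let $x\in P_k\setminus P_{k+1}$, and abbreviate $u:=A_k(x)$, $e:=A_{k+1}(x)$, $B:=B_{k+1}(x)$. Then

$$\nabla f(x)=M_u\nabla A_k(x)+M_v\big(\nabla A_{k+1}(x)+\nabla B_{k+1}(x)\big).$$

On the boundary of $P_k$, this holds by continuity. Recall that $\tilde\psi(s)\ge\hat\psi(2s)$, that $\hat\psi(s)=O(\sqrt s)$ on $(0,1]$, and that $\bar\theta_j\le\frac1{128}$ for all $j$.

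Suppose first that $B<u/4$. By (4.6), $e+B<u/2$, so $f(x)=e+B$, $M_u=0$ and $M_v=1$.

- If $B\le e$, multiply $\nabla f(x)$ by $x-p_{k+1}$. The contribution of $B_{k+1}$ is nonnegative by convexity. Thus (4.2) gives $\|\nabla f(x)\|\ge\frac b3\tilde\psi(e)\ge\frac b3\hat\psi(f(x))$.
- If $B>e$, then $\|\nabla f(x)\|\ge2\sqrt B-3\bar\theta_{k+1}\sqrt e\ge\sqrt{f(x)/2}$.

Suppose next that $B\ge u/4$. We have $f(x)\le u$, and by (4.3) at least one of $M_u,M_v$ is at least $\frac18$.

- If $M_u\ge\frac18$, multiply by $x-p_k$. Convexity of $B_{k+1}$ and (4.6) give $(\nabla A_{k+1}+\nabla B_{k+1})^T(x-p_k)\ge B-u/4\ge0$. Hence $\|\nabla f(x)\|\ge\frac b{24}\tilde\psi(u)\ge\frac b{24}\hat\psi(f(x))$.
- If $M_v\ge\frac18$, then $\|\nabla f(x)\|\ge\frac14\sqrt B-3\bar\theta_k\sqrt u-3\bar\theta_{k+1}\sqrt e\ge\frac1{16}\sqrt{f(x)}$.

In all four cases, the asserted inequality follows.

(b) By (a), we may assume $x\in P_1$. If $x\in P_k\setminus U_k$, then $f(x)=A_k(x)$. If $x\in P_j\setminus P_{j+1}$ with $j<k$, then (4.3) and (4.6) give $f(x)\ge\frac12A_{j+1}(x)\ge\frac12A_k(x)$. In both cases, (4.1) yields $f(x)\ge2^{-10}\theta_k^2$. Now use (a) and $\hat\psi(s)\ge s/2$, and decrease $c$. □

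### 4.3 Necessity of the condition

It remains to show that every method overlooks the set $U_k$ during its first $N_k$ calls.

**Theorem 4.5** *Let $n\ge2$ and $0<\alpha<(n-1)/2$, and let $\psi$ be a gauge violating (C). For every method, deterministic or randomized, there is $(g,h)\in\mathcal F(\psi)$ on which, with probability one, at least one of the following occurs:*

(i) *The method does not have order $\alpha$.*

(ii) *Its outputs have two accumulation points at distance at least $\frac12$.*

*Here $g$ is a fixed multiple of $\|\cdot\|^2$, $\nabla h$ is Lipschitz, $f^*=0$, and the critical points form a segment of global minimizers.*

*Proof* Consider first a deterministic method and the random program of Sect. 4.2. Since $g$ is fixed, a call for $h$ amounts to a call for $f$.

Fix $k$, and run the method on $f_k$. Collect its first $N_k$ query points and its output $y^{N_k}$. Condition on all random choices made before $(p_k,q_k)$. The value and gradient of $f_k$ at a point are then determined by those of $q_k$ at that point. By Lemma 4.2, the $N_k+1$ collected points avoid $\mathbb B(p_k,\varrho^{(k)})$ with probability at least $1-2^{-k}$.

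Condition also on $(p_k,q_k)$. This fixes the collected points, while $o_{k+1}$ is still uniformly distributed. Let $x$ be one of them, with $\|x-p_k\|\ge\varrho^{(k)}$. If $x\in U_k$, then (4.7) and the definition of $w_{k+1}$ give

$$\operatorname{dist}(x,S_{k+1})\le2\bar\theta_k\|x-p_k\|.$$

The angle between $x-p_k$ and $o_{k+1}-p_k$ thus has sine at most $2\bar\theta_k$. Consequently, $o_{k+1}$ lies within distance $4\bar\theta_k$ of the line through $p_k$ and $x$. By (4.4), the probability that this happens for some collected point is at most $2^{-k}$.

Altogether, with probability at least $1-2^{1-k}$, no collected point lies in $U_k$. Since $f=f_k$ on the open complement of $U_k$, the run on $f$ then produces the same points.

By the Borel–Cantelli lemma, the outputs for $f$ almost surely satisfy $y^{N_k}\notin U_k$ for all large $k$. For these $k$, Lemma 4.4(b) gives

$$\|y^{N_k}-p_k\|<\tfrac18\qquad\text{or}\qquad\|\nabla f(y^{N_k})\|\ge c\,\theta_k^2\ge c\,N_k^{-1/\alpha'} .$$

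If the second alternative holds infinitely often, then (i) occurs, because $\alpha'>\alpha$. Otherwise, by (4.5), the outputs visit each of $\mathbb B(0,\frac14)$ and $\mathbb B(o_1,\frac14)$ infinitely often. This gives (ii).

The distribution of $f$ does not depend on the method. For a randomized method, the conclusion therefore holds almost surely for each fixed seed. By Fubini's theorem, there is a realization of $f$ for which it holds for almost every seed. Lemmas 4.3 and 4.4 provide the stated properties of this realization. □

Putting Theorems 3.4 and 4.5 together yields the main result.

**Theorem 4.6** *Let $n\ge6$, and let $\psi$ be a gauge. The following statements are equivalent.*

(a) *$\int_{t^2}^tds/\psi(s)\to0$ as $t\downarrow0$.*

(b) *On every program in $\mathcal F(\psi)$, Algorithm 3.1 has order 2 and its outputs converge to a global minimizer.*

(c) *There are $\alpha<(n-1)/2$ and a possibly randomized method that, on every program in $\mathcal F(\psi)$, has order $\alpha$ and convergent outputs with positive probability.*

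*Proof* Theorem 3.4 shows that (a) implies (b). Since $2<(n-1)/2$, statement (b) implies (c). By Theorem 4.5, (c) implies (a). □

If the calls for both components are counted, the same equivalence holds for $n\ge10$, with order 4 in (b).

Some restriction on $\alpha$ in (c) is unavoidable. Indeed, DCBA cannot take a serious step from $x$ if $\mu\delta>f(x)-f^*$. By Lemma 2.6, it follows that $r(x)\le\sqrt{(f(x)-f^*)/\mu}$ near the optimal level. By Lemma 3.2, the grid points $z^i$ alone therefore form a convergent method of order $4n+1$ on every program.

## 5 Concluding remarks

Among the gauges of Definition 2.1, Kurdyka's integrability condition is exactly what DCBA needs in order to converge from all starting points near the optimal level, for $n\ge2$. The weaker condition (C) is exactly what is needed, for $n\ge6$, if any method of order below $(n-1)/2$ may be used. One parameter-free restart scheme attains it, for two nonsmooth components and without changing the complexity exponents of DCBA.

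The results have some limitations. Algorithm 3.1 comes with no rate for the distance to its limit, and its grid is refined very slowly when $n$ is large. For nonsmooth $g$, inequality (1.3) depends on the DC decomposition, as does criticality itself. The equivalence does not cover $n\le5$.

Condition (K) yields a trajectory of finite length, whereas Theorem 3.4 yields only convergence. We do not know whether (K) is necessary for finite length when arbitrary methods are admitted.
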